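# Speed of convergence of an observer-based source estimator for wave equations: a boundary layer approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the back-and-forth observer of Chapouly and Mirrahimi, which recovers the profile $q$ of a source $q(x)\cos(\omega t)$ in a wave equation from a boundary flux. We ask how fast it converges, for exact data and $\omega\ne0$. On an interval observed during the minimal observability time, the $H^1$ error after $n$ iterations is equivalent to an explicit multiple of $n^{-1/8}$ whenever $q\in H^2\cap H^1_0$ has nonzero slope at the sensor. In any dimension, suppose that the observed set is a union of boundary components, that the time exceeds an observability time, and that $q\in H^3\cap H^1_0$. Then the error is of order exactly $n^{-3/8}$, unless $q$ satisfies an extra boundary condition involving the observer gain. Under a transversality and non-impact condition on the billiard rays normal to the boundary, we show that the error is a boundary layer, and we compute its energy from the impacts of these rays.

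**AMS subject classifications.** 35R30, 93B53, 35L05, 65J22.

## 1 Introduction

Back-and-forth observers go back to Auroux and Blum [3]. Ramdani, Tucsnak and Weiss [16] proved that they converge geometrically when the forward and backward error dynamics are exponentially stable. Less is known without exact observability. Haine [9] identified the limit for skew-adjoint systems, and Phung and Zhang [15] obtained a logarithmic upper bound for a plate. The link with least squares was studied by Aalto [1].

Chapouly and Mirrahimi [6] applied the method to a source problem. Let $\Omega\subset\mathbb R^N$ be a smooth bounded domain with outward normal $\nu$. Its boundary $\Gamma$ is split into disjoint closed sets $\Gamma_0\neq\emptyset$ and $\Gamma_1$. When $N=1$ we always take $\Omega=(0,1)$ and $\Gamma_0=\{0\}$. The unknown is $q\in H^2(\Omega)\cap H^1_0(\Omega)$ in
$$
\begin{cases}
u_{tt}-\Delta u=q(x)\cos(\omega t)&\text{in }(0,T)\times\Omega,\\
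u|_\Gamma=0,\quad u(0)=u_t(0)=0,\\
y=-\partial_\nu u&\text{on }\Sigma:=(0,T)\times\Gamma_0 .
\end{cases}\tag{1}
$$
Let $Y$ be the even $2T$-periodic extension of the output $y$, and let $\gamma_1,\gamma_2>0$. With the sign conventions of its one-dimensional version, the observer of [6] starts from zero and reads
$$
\begin{cases}
\hat W^1_t=\pm\hat W^2,\quad \hat W^2_t=\pm\Delta\hat W^1,\quad \hat W^1|_{\Gamma_1}=0,\\
\hat W^1=\gamma_1(\hat Z_1-Y)+\gamma_1\gamma_2\int_0^t(\hat Z_1-Y)&\text{on }\Gamma_0,\\
\partial_t\hat Z_1=\pm\hat Z_2-\gamma_2(\hat Z_1-Y),\quad \partial_t\hat Z_2=\mp(\omega^2\hat Z_1+\partial_\nu\hat W^1)&\text{on }\Gamma_0 .
\end{cases}\tag{2}
$$
The upper signs are used on $(2kT,(2k+1)T)$ and the lower signs elsewhere. The $n$-th estimate of the source is $\hat q_n:=\hat W^1(2nT)$.

The convergence proof in [6] uses LaSalle's principle and gives no rate. We ask how many iterations are needed and where the remaining error is located. The answer involves a length and a function on $\Gamma$:
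$$
h_n:=(2\gamma_1\gamma_2\omega^2n)^{-1/4},\qquad
g:=\begin{cases}\Delta q+\gamma_1\partial_\nu q&\text{on }\Gamma_0,\\ \Delta q&\text{on }\Gamma_1.\end{cases}\tag{3}
$$

**Claim 1.** *Let $\omega\neq0$.*

1. *If $N=1$, $T=2$ and $q'(0)\ne0$, then $\|\hat q_n'-q'\|_{L^2}$ is equivalent to an explicit multiple of $n^{-1/8}$.*
2. *If $N\geq1$, $T$ exceeds an observability time and $q\in H^3(\Omega)$, then $\|\nabla(\hat q_n-q)\|_{L^2}$ is of order exactly $n^{-3/8}$ when $g\ne0$. It is $o(n^{-1/2})$ when $g=0$.*
3. *In case 2, suppose that $g\neq0$, and that $N=1$ or the billiard condition (B) of Section 4 holds. Then the observer error is a boundary layer of width $h_n$, whose energy is given to leading order by the explicit formula (11).*

The precise statements are Theorems 5, 6 and 7. Noisy outputs, and sets $\Gamma_0$ that are not unions of components of $\Gamma$, are not treated.

**Remark 2.** The value $\omega=0$, which is allowed in [6], has to be excluded. In that case the errors on $(\hat W^1,\hat W^2,\hat Z_2)$ solve a closed conservative system. Each backward sweep undoes the forward one, and $\hat q_n=0$ for all $n$. We assume $\omega\ne0$ from now on.

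Three earlier lines of work are close to ours. For forward evolutions with dynamic feedback, Abbas, Ammari and Mercier [2] derive polynomial upper bounds from observability estimates with loss. Stefanov and Yang compute the symbol of a time reversal error along broken rays [18], and relate the speed of Landweber's iteration to the spectral measure of the unknown [19]. For smoothing splines, Rice and Rosenblatt [17] showed that the bias is dominated by the boundary unless unnatural boundary conditions hold. We know of no earlier rate for (2), and of no exact error asymptotics for a back-and-forth observer that is not exponentially convergent.

The main difficulty is that the error obeys a dynamic boundary condition, whose generator has no compact resolvent when $N\ge2$. It has to be compared with the Dirichlet problem precisely enough to keep the constants.

Section 2 reduces the question to a variational problem. Section 3 treats the minimal observability time, and Section 4 treats longer times in any dimension. Section 5 gives examples. Three propositions used in Section 4 are proved in the Appendix.

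## 2 An equivalent variational problem

All functions are real. Let $V=\{v\in H^1(\Omega):v|_{\Gamma_1}=0\}$ and $H=V\times L^2(\Omega)\times L^2(\Gamma_0)^2$, with
$$
\|(U^1,U^2,\xi_1,\xi_2)\|^2=\|\nabla U^1\|^2+\|U^2\|^2+\gamma_1\omega^2\|\xi_1\|^2+\gamma_1\|\xi_2\|^2 .
$$
This is twice the Lyapunov function of [6, Section 3]. If $\Gamma_1=\emptyset$, the first component is taken modulo constants. Define
$$
A(U^1,U^2,\xi_1,\xi_2)=(U^2,\ \Delta U^1,\ \xi_2-\gamma_2\xi_1,\ -\omega^2\xi_1-\partial_\nu U^1)
$$
on the domain where $\Delta U^1\in L^2(\Omega)$, $\partial_\nu U^1\in L^2(\Gamma_0)$, $U^2\in V$ and $U^2|_{\Gamma_0}=\gamma_1\xi_2$.

Green's formula gives $\langle Az,z\rangle=-\gamma_1\gamma_2\omega^2\|\xi_1\|^2$. The equation $Az=f$ determines $U^2,\xi_2,\xi_1$ in turn, and then $U^1$ through an elliptic problem. If $\Gamma_1=\emptyset$, the solvability of that problem fixes the free constant in $U^2$. So $A$ has a bounded inverse and generates a contraction semigroup.

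The backward generator is the conjugate of $A$ by $\operatorname{diag}(1,-1,1,-1)$. It is onto and, by Green's formula, contained in $A^*$. Hence it equals $A^*$.

Let $\Psi z\in L^2(\Sigma)$ be the third component of $t\mapsto e^{tA}z$. Then
$$
\|z\|^2-\|e^{tA}z\|^2=2\gamma_1\gamma_2\omega^2\int_0^t\|\Psi z\|^2_{L^2(\Gamma_0)},\qquad 0\le t\le T.\tag{4}
$$
As shown in [6], $w=u_{tt}+\omega^2u$ is the free Dirichlet wave with data $(q,0)$, and (2) estimates $(w,w_t,y,y_t)$. The true state minus its estimate evolves by $A$ on forward sweeps and by $A^*$ on backward sweeps. Call $e_n$ its value at time $2nT$. The first component of $e_n$ is $q-\hat q_n$, and (4) gives
$$
e_n=\Big(I-\frac1nG_{h_n}\Big)^ne_0,\qquad e_0=(q,0,0,0),\qquad G_h:=h^{-4}\Psi^*\Psi ,\tag{5}
$$
where $0\le G_{h_n}\le n$. We study (5) through
$$
F(h):=\langle(I+G_h)^{-1}e_0,e_0\rangle=\max_{z\ne0}\frac{\langle e_0,z\rangle^2}{|z|_h^2},\qquad |z|_h^2:=\|z\|^2+h^{-4}\|\Psi z\|^2 .\tag{6}
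$$

Near $\Gamma$ we use coordinates $x=\sigma-d\,\nu(\sigma)$, with $\sigma\in\Gamma$ and $d\ge0$. Their Jacobian $J$ equals $1$ on $\Gamma$. Let $\mathcal X=L^2(\Gamma\times\mathbb R,\frac12d\sigma\,ds)$. For $z=(U^1,U^2,\xi_1,\xi_2)$ define $R_hz\in\mathcal X$ by
$$
R_hz(\sigma,\pm r)=h^{1/2}(\partial_dU^1\pm U^2)(\sigma,hr)\quad\text{for }0<r<h^{-1/2},
$$
and by $0$ elsewhere. Then $\|R_hz\|\le(1+o(1))\|z\|$ as $h\to0$.

Along a sequence $h\to0$, we write $z_h\overset b\rightharpoonup p$ if $z_h$ is bounded in $H$ and $R_hz_h\to p$ weakly. We write $z_h\overset b\to p$ if in addition $\|z_h\|\to\|p\|$. In the second case all the energy of $z_h$ lies asymptotically in a boundary layer of width $h$ and profile $p$. Expanding $\liminf\|z_h+tz_h'\|^2\ge\|p+tp'\|^2$ and letting $t\to0^\pm$, we get
$$
z_h\overset b\to p,\quad z'_h\overset b\rightharpoonup p'\quad\Longrightarrow\quad\langle z_h,z_h'\rangle\to\langle p,p'\rangle .\tag{7}
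$$
In particular, $\overset b\to$ is compatible with sums.

The next result is a variant of Mosco convergence in varying spaces [10, 14].

**Proposition 3.** *Let $0<\alpha<1$. Let $\mathfrak a$ be a closed, densely defined, nonnegative quadratic form on $\mathcal X$ with operator $\mathcal G$, and let $\ell$ be a linear form on $D(\mathfrak a)$, continuous for the form norm. Assume the following along every sequence $h\to0$.*

*(a) If $z_h\overset b\rightharpoonup p$ and $|z_h|_h$ is bounded, then $p\in D(\mathfrak a)$, $\liminf h^{-4}\|\Psi z_h\|^2\ge\mathfrak a(p)$ and $h^{-2\alpha}\langle e_0,z_h\rangle\to\ell(p)$.*

*(b) For every $p$ in a core of $\mathfrak a$, there are $z_h\overset b\to p$ with $h^{-4}\|\Psi z_h\|^2\to\mathfrak a(p)$.*

*Let $\Lambda$ be the maximum of $2\ell(p)-\|p\|^2-\mathfrak a(p)$, attained at $p_*$. Then*
$$
h_n^{-2\alpha}e_n\overset b\to\Theta:=(I+\mathcal G)e^{-\mathcal G}p_*,\qquad \|\Theta\|^2=\frac{2^{-\alpha}\Lambda}{\Gamma_{\!E}(1-\alpha)},
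$$
*where $\Gamma_{\!E}$ is Euler's function.*

**Proof of Proposition 3.** Let $f_h$ be either $h^{-2\alpha}e_0$ or a sequence with $f_h\overset b\to f$. Put $\ell'=\ell$ or $\ell'=\langle f,\cdot\rangle$ accordingly. The vector $w_h=(I+G_h)^{-1}f_h$ maximizes $2\langle f_h,z\rangle-|z|_h^2$, and the maximum is $|w_h|_h^2=\langle f_h,w_h\rangle$. This is bounded, by (a) or (7) applied to subsequences of $w_h/|w_h|_h$.

Suppose $w_h\overset b\rightharpoonup w$ along a subsequence. By (a), (b) and (7),
$$
\limsup|w_h|_h^2\le2\ell'(w)-\|w\|^2-\mathfrak a(w)\le\max(2\ell'-\|\cdot\|^2-\mathfrak a)\le\liminf|w_h|_h^2 .
$$
So $w$ is the maximizer and $|w_h|_h^2\to\|w\|^2+\mathfrak a(w)$. Both terms of $|w_h|_h^2$ are lower semicontinuous, hence $w_h\overset b\to w$.

Consider the functions $k\in C_0([0,\infty))$ for which $f_h\overset b\to f$ implies $k(G_h)f_h\overset b\to k(\mathcal G)f$. They form a closed algebra, which contains $(1+\lambda)^{-1}$ by the above. By the Stone–Weierstrass theorem it is all of $C_0([0,\infty))$. We apply this to $h^{-2\alpha}(I+G_h)^{-1}e_0\overset b\to p_*$. Since $(1+\lambda)(1-\lambda/n)_+^n\to(1+\lambda)e^{-\lambda}$ uniformly, we obtain
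$$
h_n^{-2\alpha}e_n\overset b\to\Theta\qquad\text{and}\qquad h^{-2\alpha}e^{-G_h}e_0\overset b\to\Theta .
$$

To compute the norm we may assume $\Lambda>0$. The function $\kappa(t)=\langle e^{-t\Psi^*\Psi}e_0,e_0\rangle$ is nonincreasing. Its Laplace transform at $\varepsilon=h^4$ is $h^{-4}F(h)\sim\Lambda\varepsilon^{\alpha-1}$. Karamata's theorem for monotone densities [7, XIII.5] then gives $\kappa(t)\sim\Lambda t^{-\alpha}/\Gamma_{\!E}(1-\alpha)$. Finally, $\|e^{-G_h}e_0\|^2=\kappa(2h^{-4})$. ∎

The following lemma will give the value of $\Lambda$.

**Lemma 4.** *Let $m>0$ and $a=(m/2)^{1/4}$. Among $P\in H^2(0,\infty)$ with $P(0)=c_0$ and $P'(0)=c_1$, the minimum of $\int_0^\infty(\frac12P''^2+mP^2)$ is $2a^3c_0^2+2a^2c_0c_1+ac_1^2$.*

**Proof of Lemma 4.** The integrand equals
$$
\tfrac12(P''+2aP'+2a^2P)^2-(2a^3P^2+2a^2PP'+aP'^2)' ,
$$
and all solutions of $P''+2aP'+2a^2P=0$ decay exponentially. ∎

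## 3 The minimal observation time

**Theorem 5.** *Let $N=1$, $T=2$, $\omega\neq0$ and $q\in H^2(0,1)\cap H^1_0(0,1)$. Then $h_n^{-1/2}e_n\overset b\to\Theta$ for a profile $\Theta$ carried by the endpoint $0$, and*
$$
\lim_{n\to\infty}h_n^{-1}\|\hat q_n'-q'\|^2_{L^2}=\lim_{n\to\infty}h_n^{-1}\|e_n\|^2=\frac{q'(0)^2}{\Gamma_{\!E}(3/4)} .
$$

**Proof of Theorem 5.** For $z\in H$, let $f_z$ be the $2$-periodic function with $f_z(\pm x)=(U^1_x\pm U^2)(x)$ for $0<x<1$. For $|s|<h^{-1/2}$,
$$
R_hz(0,s)=h^{1/2}f_z(hs),\qquad R_hz(1,s)=-h^{1/2}f_z(1+hs).\tag{8}
$$
Following characteristics, the wave component $U$ of $e^{tA}z$ satisfies $(U_x+U_t)(t,0)=f_z(t)$ for $0<t<2$. Hence $Z=\Psi z$ solves
$$
Z''+(\gamma_1+\gamma_2)Z'+(\omega^2+\gamma_1\gamma_2)Z=f_z\quad\text{on }(0,2).
$$
So $\Psi$ is an isomorphism from $H$ onto $H^2(0,2)$, and
$$
\|z\|^2=\tfrac12\|f_z\|^2_{L^2(0,2)}+\gamma_1\omega^2Z(0)^2+\gamma_1\big(Z'(0)+\gamma_2Z(0)\big)^2.\tag{9}
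$$
The function $f_{e_0}$ lies in $H^1(0,2)$ and equals $q'(0)$ at both ends. Integrating by parts,
$$
\langle e_0,z\rangle=\tfrac12\int_0^2f_{e_0}f_z=\tfrac12q'(0)\big(Z'(2)-Z'(0)\big)+O(\|Z\|_{H^1}).\tag{10}
$$

Consider functions $P$ of class $H^2$ on each of $\{0\}\times(0,\infty)$, $\{0\}\times(-\infty,0)$ and $\{1\}\times\mathbb R$, with no matching condition. The piecewise derivative $p=P_{ss}$ determines $P$. Put
$$
\mathfrak a(p)=\sum_{\sigma=0,1}\int P(\sigma,s)^2\,ds,\qquad \ell(p)=\tfrac12q'(0)\big(P_s(0,0^-)-P_s(0,0^+)\big).
$$
This form is closed and densely defined. We check the hypotheses of Proposition 3 with $\alpha=1/4$.

If $|z_h|_h$ is bounded, then $Z_h=\Psi z_h$ satisfies $\|Z_h\|_{H^k}=O(h^{2-k})$ for $k=0,1,2$. On the three pieces, restricted to $|s|<h^{-1/2}$, define $P_h$ respectively as
$$
h^{-3/2}Z_h(hs),\qquad h^{-3/2}Z_h(2+hs),\qquad -h^{-3/2}Z_h(1+hs).
$$
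Then $P_h$ is bounded in $H^2$, $\sum_\sigma\int P_h^2\le h^{-4}\|Z_h\|^2$, and $R_hz_h=\partial_s^2P_h+O(h)$. Passing to weak limits and using (10) proves (a).

Conversely, given $P$ with bounded support, define $Z_h$ by $P_h=P$ and by zero elsewhere. By (8) and (9), $z_h=\Psi^{-1}Z_h$ satisfies (b).

In Lemma 4 with $m=1$, the minimum over $c_0$ is $\frac12ac_1^2$, where $a=2^{-1/4}$. Each half-line thus contributes $q'(0)^2/(2a)$ to $\Lambda$, and $\Lambda=2^{1/4}q'(0)^2$. Proposition 3 gives the limit of $h_n^{-1}\|e_n\|^2$.

The three pieces are decoupled, so $\Theta(1,\cdot)=0$. Both $\mathfrak a$ and $\ell$ are invariant under $s\mapsto-s$, so $\Theta$ is even. The even part of $R_hz$ is the rescaled $\partial_dU^1$. Therefore the first component of $e_n$ carries all the limiting energy. ∎

## 4 The $N$-dimensional case

In this section $N\ge1$. A *Dirichlet wave* is a finite energy solution of $u_{tt}=\Delta u$, $u|_\Gamma=0$. We identify it with $(u(0),u_t(0),0,0)\in H$. We assume:

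**(O)** There are $T_0<T$ and $C$ such that $\|u\|^2\le C\int_0^{T_0}\int_{\Gamma_0}|\partial_\nu u|^2$ for every Dirichlet wave $u$.

For $N=1$ this means $T>2$. In general it is the assumption $T>T_{obs}$ of [6], which comes from the geometric control condition [4].

**Theorem 6.** *Assume (O), $\omega\ne0$ and $q\in H^3(\Omega)\cap H_0^1(\Omega)$. There are $c,C>0$, independent of $q$, such that*
$$
c\|g\|_{L^2(\Gamma)}\le\liminf_{n\to\infty} n^{3/8}\|\nabla(\hat q_n-q)\|_{L^2}\le\limsup_{n\to\infty} n^{3/8}\|e_n\|\le C\|g\|_{L^2(\Gamma)} .
$$
*If $g=0$, then $\|e_n\|=o(n^{-1/2})$.*

For $\sigma\in\Gamma$, let $x_\sigma(t)$ be the unit speed billiard ray leaving $\sigma$ along the inward normal. Let $t_k\ge0$ be the times at which it lies on $\Gamma_0$, and $\vartheta_k$ the corresponding angles with the normal. If $\sigma\in\Gamma_0$, the list includes $t=0$ with angle $0$. Put
$$
m_+(\sigma)=\sum_{0\le t_k<T}\cos\vartheta_k,\qquad m_-(\sigma)=\sum_{0<t_k\le T}\cos\vartheta_k .
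$$
For $N\ge2$ the exact constant requires one more assumption.

**(B)** For almost every $\sigma$, the ray $x_\sigma$ meets $\Gamma$ finitely many times during $[0,T]$, always transversally, and $x_\sigma(T)\notin\Gamma_0$.

**Theorem 7.** *Under the hypotheses of Theorem 6, suppose that $N=1$ or that (B) holds. Then $m_\pm$ lie between two positive constants almost everywhere, $h_n^{-3/2}e_n\overset b\to\Theta$ for some $\Theta\in\mathcal X$, and*
$$
\lim_{n\to\infty}h_n^{-3}\|e_n\|^2=\frac1{\Gamma_{\!E}(1/4)}\int_\Gamma\frac{g^2\,d\sigma}{\big(m_+^{1/4}+m_-^{1/4}\big)\big(m_+^{1/2}+m_-^{1/2}\big)} .\tag{11}
$$

Under (B), the weight of $g^2$ in (11) is $(m_-+1)^{1/4}-m_-^{1/4}$ on $\Gamma_0$, and $\frac14m_-^{-3/4}$ on $\Gamma_1$.

### 4.1 Wave packets

We use the regularity theorem of Lasiecka, Lions and Triggiani [11]. Let $I$ be a bounded interval, $t_*$ one of its endpoints, and $k\geq 0$ an integer. If $\Box v:=v_{tt}-\Delta v=0$ and the initial and boundary data are compatible, then
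$$
\sup_I\|(v,v_t)\|_{H^{k+1}\times H^k}+\|\partial_\nu v\|_{H^k(I\times\Gamma)}\le C\big(\|(v,v_t)(t_*)\|_{H^{k+1}\times H^k}+\|v\|_{H^{k+1}(I\times\Gamma)}\big).\tag{12}
$$
For $k=0$, a source term is allowed if its $L^1(I;L^2(\Omega))$ norm is added on the right.

Fix $\delta<T/2$ such that the coordinates $(\sigma,d)$ are valid for $d\le2\delta$. For $K\in C_c^\infty(\Gamma\times\mathbb R)$, $|t|\le\delta$ and small $h$, set
$$
v_h^\pm[K]=h^{1/2}J^{-1/2}K\big(\sigma,(t\pm d)/h\big).
$$
The Laplacian is $J^{-1}\partial_dJ\partial_d$ plus a tangential operator. Hence $\Box v_h^\pm[K]$ is $O(h)$ in $L^2(\Omega)$, and each further derivative costs a factor $h^{-1}$.

Let $\mathcal P=\partial_s^7C_c^\infty(\Gamma\times\mathbb R)$. By Fourier transform in $s$, it is dense in $\mathcal X$ and in $\mathcal X^2:=L^2(\Gamma;H^2(\mathbb R))$. For $Q=\partial_s^7K\in\mathcal P$, let $\theta_h$ be the Dirichlet wave with the same Cauchy data as $\frac12h^6v_h^+[K]$ at $t=-\delta$. Put
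$$
\phi_h=\phi_h[Q]:=\partial_t^6\theta_h,\qquad\eta_h:=\partial_\nu\theta_h|_{\Gamma_0}.
$$
The function $\eta_h$ is smooth and vanishes near $t=-\delta$. By (12),
$$
\|\eta_h\|_{H^k((-\delta,T)\times\Gamma_0)}=O(h^{6-k}),\tag{13}
$$
$$
h^{i-6}\partial_t^i\theta_h=\tfrac12(v_h^+-v_h^-)[\partial_s^iK]+O(h)\qquad(i\geq0,\ |t|\le\delta).\tag{14}
$$
The remainder in (14) is $O(h)$ in the energy norm, and its normal derivative is $O(h)$ in $L^2$. In particular $\phi_h\overset b\to Q$ and $h^2\partial_t^2\phi_h\overset b\to Q_{ss}$.

The next three propositions assume (O) and are proved in the Appendix. We denote by $\pi$ the orthogonal projection of $H$ onto the Dirichlet waves.

**Proposition 8.** *For all $z\in H$, $\|A^{-2}z\|\le C\|\Psi z\|$.*

**Proposition 9.** *Let $Q\in\mathcal P$ and $\phi_h=\phi_h[Q]$.*

*(i) If $\zeta_h\in D(A^2)$ and $\Psi A^2\zeta_h$ is bounded in $L^2(\Sigma)$, then $\int_\Sigma(\Psi A^2\zeta_h+\partial_\nu\pi\zeta_h)\,\partial_\nu\phi_h\to0$.*

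*(ii) There are $z_h\overset b\to Q_{ss}$ such that $h^{-2}\Psi z_h+\partial_\nu\phi_h\to0$ in $L^2(\Sigma)$.*

**Proposition 10.** *Suppose that $N=1$ or that (B) holds. Put $M(\sigma,s)=m_\pm(\sigma)$ for $\pm s>0$. Then $0<c\le M\le C$ almost everywhere. If $u_h\overset b\rightharpoonup P$ are Dirichlet waves and $Q\in\mathcal P$, then*
$$
\int_\Sigma\partial_\nu u_h\,\partial_\nu\phi_h[Q]\to\iint MPQ\,ds\,d\sigma.\tag{15}
$$

### 4.2 Asymptotic analysis

We first show how $g$ arises.

**Lemma 11.** *Under the hypotheses of Theorem 6, let $|z_h|_h\le1$ and $\zeta_h=h^{-2}A^{-2}z_h$. Along a subsequence, there is $P\in\mathcal X^2$ with $\|P\|_{\mathcal X^2}\le C$ such that*
$$
\zeta_h\overset b\rightharpoonup P,\qquad z_h\overset b\rightharpoonup P_{ss},\qquad h^{-3/2}\langle e_0,z_h\rangle\to\int_\Gamma g(\sigma)P(\sigma,0)\,d\sigma .
$$

**Proof of Lemma 11.** By Proposition 8, $\|\zeta_h\|\le C$. The inequality $\|A\zeta\|^2\le4\|\zeta\|\|A^2\zeta\|$ for contraction semigroups then bounds $hA\zeta_h$.

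Write $\zeta_h=(U^1,U^2,\xi_1,\xi_2)$. Let $a$ and $b$ be weak limits of $h^{1/2}\partial_dU^1(\sigma,hr)$ and $h^{1/2}U^2(\sigma,hr)$, so that $P(\sigma,\pm r)=a\pm b$. The corresponding quantities for $hA\zeta_h$ are $h^{3/2}\partial_dU^2$ and $h^{3/2}\Delta U^1$. They tend weakly to $b_r$ and $a_r$. Indeed, the terms of $h^{3/2}\Delta U^1$ other than $h^{3/2}\partial_d^2U^1$ tend to zero as distributions.

The trace of $h^{1/2}U^2$ is $h^{1/2}\gamma_1\xi_2$ or $0$, so $b(\sigma,0)=0$. Thus $P$ has no jump at $s=0$, and $hA\zeta_h\overset b\rightharpoonup P_s$. Repeating the argument for $hA\zeta_h$ gives $P\in\mathcal X^2$ and $z_h\overset b\rightharpoonup P_{ss}$, with the stated bound.

For any $\zeta\in D(A^2)$, the trace of $\Delta U^1$ is $-\gamma_1(\omega^2\xi_1+\partial_\nu U^1)$ on $\Gamma_0$ and $0$ on $\Gamma_1$. Two integrations by parts give
$$
\langle e_0,A^2\zeta\rangle=-\langle\partial_\nu U^1,g\rangle_\Gamma+\int_\Omega\nabla\Delta q\cdot\nabla U^1-\gamma_1\omega^2\int_{\Gamma_0}\xi_1\partial_\nu q .\tag{16}
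$$
The last two terms are $O(\|\zeta\|)$, and $h^{-3/2}\langle e_0,z_h\rangle=h^{1/2}\langle e_0,A^2\zeta_h\rangle$. Extend $g$ to $\tilde g\in H^1(\Omega)$ and take $\rho\in C_c^\infty([0,\infty))$ with $\rho(0)=1$. Green's formula with the test function $\tilde g\rho(d/h)$ yields
$$
-h^{1/2}\langle\partial_\nu U^1,g\rangle_\Gamma\to-\int_\Gamma\int_0^\infty g\,(\rho'a+\rho a_r)\,dr\,d\sigma=\int_\Gamma g\,P(\cdot,0).\qquad∎
$$

**Proof of Theorem 6.** Suppose first that $g=0$. By (16) and Proposition 8, $|\langle e_0,z\rangle|\le C_q\|\Psi z\|$. So $e_0$ is in the range of $(\Psi^*\Psi)^{1/2}$. By (5), the spectral theorem and dominated convergence, $n\|e_n\|^2\to0$.

Now let $g\ne0$. Lemma 11, applied to maximizers in (6), gives $\limsup h^{-3}F(h)\le C\|g\|^2$. For the reverse bound, fix $\rho\in C_c^\infty(\mathbb R)$ with $\rho(0)=1$, and take $Q\in\mathcal P$ close to $g(\sigma)\rho(s)$ in $\mathcal X^2$. By (12), the sequence of Proposition 9(ii) satisfies $\limsup|z_h|_h\le C\|Q\|_{\mathcal X^2}$. By Lemma 11, $h^{-3/2}\langle e_0,z_h\rangle\to\int gQ(\cdot,0)$. Hence, for small $h$,
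$$
c\|g\|^2h^3\le F(h)\le C\|g\|^2h^3.\tag{17}
$$

For $0\le\lambda\le n$, $n\ge2$ and $L\ge1$ we have
$$
(1+\lambda)\Big(1-\frac\lambda n\Big)^{2n}\le\frac1{1+\lambda},\qquad
\frac1{1+L\lambda}\le4\Big(1-\frac\lambda n\Big)^n+\frac2{L(1+\lambda)} .
$$
The first inequality gives $|e_n|_{h_n}^2\le F(h_n)$, which proves the upper bound. The second gives
$$
4\langle e_n,e_0\rangle\ge F(L^{-1/4}h_n)-\frac2LF(h_n).
$$
Fixing $L$ large and using (17), we get $\langle e_n,e_0\rangle\ge c\|g\|^2h_n^3$ for large $n$.

Apply Lemma 11 to any subsequence of $h_n^{-3/2}e_n$, after normalization. It produces $P$ with $\|P\|\le C\|g\|$ and $\int gP(\cdot,0)\ge c\|g\|^2$. Let $P^e$ be the even part of $P$ in $s$. The Gagliardo–Nirenberg inequality gives
$$
c\|g\|\le\|P^e(\cdot,0)\|_{L^2(\Gamma)}\le C\|P^e\|^{3/4}\|P^e_{ss}\|^{1/4},
$$
so $\|P^e_{ss}\|\ge c\|g\|$. Since $P^e_{ss}$ is the weak limit of the rescaled $h_n^{-3/2}\partial_d(q-\hat q_n)$, the lower bound follows. ∎

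**Proof of Theorem 7.** For $p=P_{ss}$ with $P\in\mathcal X^2$, put
$$
\mathfrak a(p)=\iint MP^2\,ds\,d\sigma,\qquad\ell(p)=\int_\Gamma g\,P(\cdot,0).
$$
The form is closed because $c\le M\le C$. We check the hypotheses of Proposition 3 with $\alpha=3/4$. Condition (b) follows from Proposition 9(ii) and from (15) with $u_h=\phi_h$.

By Lemma 11, only the lower bound in (a) remains. With the notation of that lemma, $h^{-2}\Psi z_h=\Psi A^2\zeta_h$. For $Q\in\mathcal P$ we have $\langle\pi\zeta_h,\phi_h[Q]\rangle=\langle\zeta_h,\phi_h[Q]\rangle$, so $\pi\zeta_h\overset b\rightharpoonup P$ by (7). Propositions 9(i) and 10 now give
$$
\liminf h^{-4}\|\Psi z_h\|^2\ge\lim\int_\Sigma\big(-2\,\Psi A^2\zeta_h\,\partial_\nu\phi_h-|\partial_\nu\phi_h|^2\big)=\iint M(2PQ-Q^2).
$$
Letting $Q\to P$ in $\mathcal X$ proves (a).

The maximum $\Lambda$ is computed for each $\sigma$ separately. Put $a_\pm=(m_\pm/2)^{1/4}$. For given $c_0=P(\sigma,0)$ and $c_1=P_s(\sigma,0)$, Lemma 4 on both half-lines gives the cost
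$$
2(a_+^3+a_-^3)c_0^2+2(a_+^2-a_-^2)c_0c_1+(a_++a_-)c_1^2 .
$$
Its minimum over $c_1$ is $(a_++a_-)(a_+^2+a_-^2)c_0^2$. Therefore
$$
\Lambda=\int_\Gamma\frac{g^2\,d\sigma}{(a_++a_-)(a_+^2+a_-^2)},
$$
and Proposition 3 gives (11). ∎

## 5 Examples

The simulations of [6] use $q=x-x^2$, $\gamma_1=1$, $\gamma_2=1/2$ and $T=3$. Then $g(0)=-3$ and $g(1)=-2$. The pair $(m_+,m_-)$ is $(2,1)$ at $0$ and $(1,2)$ at $1$. For the continuous algorithm without noise, Theorems 7 and 5 give
$$
\|e_n\|^2\sim\frac{13\,(2^{1/4}-1)}{\Gamma_{\!E}(1/4)}(\omega^2n)^{-3/4}\quad(T=3),\qquad
\|e_n\|^2\sim\frac{(\omega^2n)^{-1/4}}{\Gamma_{\!E}(3/4)}\quad(T=2).
$$
For this source, an accuracy $\varepsilon$ takes of the order of $\varepsilon^{-8/3}$ iterations for each fixed $T>2$, and $\varepsilon^{-8}$ for $T=2$. Observing for exactly the minimal time cubes the order of the cost.

Smoothness of the source does not help. Under (O), every Dirichlet eigenfunction $q$ has $g=\gamma_1\partial_\nu q\not\equiv0$ on $\Gamma_0$. It is therefore recovered at the rate $n^{-3/8}$ and no faster.

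Finally, let $\Omega$ be a ball of radius $R$ with $N\geq 2$ and $\Gamma_0=\Gamma$. Suppose $2mR<T<2(m+1)R$ for an integer $m\ge1$. Then (O) holds by the multiplier method [13]. The normal rays run along diameters, so (B) holds and
$$
\lim_{n\to\infty}(2\gamma_1\gamma_2\omega^2n)^{3/4}\|e_n\|^2=\frac{(m+1)^{1/4}-m^{1/4}}{\Gamma_{\!E}(1/4)}\int_\Gamma|\Delta q+\gamma_1\partial_\nu q|^2 .
$$

## 6 Appendix

We prove Propositions 8, 9 and 10. For $\zeta\in D(A^2)$, write $e^{tA}\zeta=(U,U_t,\xi,\xi_2)$ and $u=\pi\zeta$. On $\Sigma$,
$$
\xi''=\Psi A^2\zeta,\qquad-\partial_\nu U=\xi''+\gamma_2\xi'+\omega^2\xi,\qquad U_t=\gamma_1(\xi'+\gamma_2\xi).\tag{18}
$$
For $f\in C_c^\infty(\Sigma)$, let $\psi^f$ solve $\Box\psi^f=0$ with value $f$ on $\Gamma_0$, value $0$ on $\Gamma_1$, and zero data at time $T$. By Green's formula, its energy inner products at $t=0$ with $U$ and with $u$ are respectively
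$$
-\int_\Sigma(\partial_\nu U\,f_t+U_t\,\partial_\nu\psi^f)\qquad\text{and}\qquad-\int_\Sigma\partial_\nu u\,f_t .
$$
They coincide because $\psi^f(0)\in H_0^1(\Omega)$. Together with (12), this gives
$$
\int_\Sigma(\partial_\nu u-\partial_\nu U)f_t=\int_\Sigma U_t\,\partial_\nu\psi^f,\qquad\|\partial_\nu\psi^f\|_{L^2(\Sigma)}\le C\|f\|_{H^1}.\tag{19}
$$

### 6.1 Proof of Proposition 8

Write $T=T_0+4\tau$ and $\Sigma'=(0,T_0+\tau)\times\Gamma_0$.

*Step 1: every Dirichlet wave satisfies $\|u\|\le C\|\partial_t\partial_\nu u\|_{H^{-1}(\Sigma')}$.* Let $v$ be the Dirichlet wave with $v_t=u$. The map $u\mapsto v$ is compact, and $\|\partial_\nu v\|_{H^1(\Sigma')}\le C\|u\|$ by (12). Take $0\le\chi\in C_c^\infty(0,T_0+\tau)$ equal to $1$ on an interval of length $T_0$. Testing $\partial_t\partial_\nu u$ against $\chi\partial_\nu v$ and using (O), we get
$$
\|u\|\le C\big(\|\partial_t\partial_\nu u\|_{H^{-1}(\Sigma')}+\|v\|\big).
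$$
If $\partial_t\partial_\nu u=0$ on $\Sigma'$, then (O) gives $u(\cdot+s)=u$ for $0<s<\tau$, so $u=0$. The compact term can therefore be dropped.

*Step 2: $\|\zeta\|\le CS$, where $S=\|\xi\|_{H^2(0,T_0+2\tau;L^2(\Gamma_0))}$.* Apply (18), (19) and Step 1 to $e^{tA}\zeta$. This gives $\|U_t(t)\|_{L^2(\Omega)}\le\|\pi e^{tA}\zeta\|\le CS$ for $0\le t\le\tau$.

Let $\tilde U=U$ if $\Gamma_1\ne\emptyset$. Otherwise let $\tilde U$ be $U$ minus its spatial mean. For a nonzero $\rho\in C_c^\infty(0,\tau)$,
$$
\iint\rho^2|\nabla U|^2=\iint U_t(\rho^2\tilde U)_t+\int\rho^2\int_{\Gamma_0}\tilde U\partial_\nu U .
$$
The Poincaré and trace inequalities give $\iint\rho^2|\nabla U|^2\le CS^2$. The oscillator components are bounded by $CS$ as well. So $\|e^{tA}\zeta\|\le CS$ for some $t<\tau$, and (4) gives $\|\zeta\|\le CS$.

*Step 3: removal of $\xi$ and $\xi'$.* Put $D_s=e^{sA}-I$. Then
$$
\tau\zeta=A^{-1}D_\tau\zeta-\int_0^\tau D_s\zeta\,ds .
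$$
Using this twice, $\|\zeta\|\le C\sup_{0\le s,s'\le\tau}\|D_sD_{s'}\zeta\|$. The third component of $e^{tA}D_sD_{s'}\zeta$ is
$$
\int_0^s\int_0^{s'}\xi''(t+r+r')\,dr'\,dr .
$$
Its norm in $H^2(0,T_0+2\tau;L^2(\Gamma_0))$ is at most $C\|\xi''\|_{L^2(\Sigma)}$. Step 2 gives $\|\zeta\|\le C\|\Psi A^2\zeta\|$. ∎

### 6.2 Proof of Proposition 9

*Point (i).* By Proposition 8, $\xi$ is bounded in $H^2(0,T;L^2(\Gamma_0))$ and $r_h:=\xi''+\partial_\nu u$ is bounded in $L^2(\Sigma)$. Apply (19) to $f_t$, use (18), and integrate by parts in time:
$$
\int_\Sigma r_hf_{tt}=\int_\Sigma(\gamma_2\xi''+\omega^2\xi')f_t-\int_\Sigma U_{tt}\,\partial_\nu\psi^f-\int_{\Gamma_0}U_t(0)\,\partial_\nu\psi^f(0).
$$
We have $\|\partial_\nu\psi^f(0)\|_{L^2(\Gamma_0)}^2\le2\|\partial_\nu\psi^f\|_{L^2(\Sigma)}\|\partial_\nu\psi^{f_t}\|_{L^2(\Sigma)}$. Hence
$$
\Big|\int_\Sigma r_hf_{tt}\Big|\le C\|f\|_{H^1}^{1/2}\|f\|_{H^2}^{1/2},\tag{20}
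$$
and this extends by density to $f\in H_0^2(\Sigma)$.

Take $L\ge1$ and $\rho\in C_c^\infty(-1,1)$ equal to $1$ near $0$. For small $h$, the function
$$
f=\partial_t^4\eta_h-\sum_{t_*\in\{0,T\}}\Big(\partial_t^4\eta_h(t_*)+(t-t_*)\partial_t^5\eta_h(t_*)\Big)\rho\Big(\frac{t-t_*}{Lh}\Big)
$$
belongs to $H_0^2(\Sigma)$. By (13) and the multiplicative trace inequality,
$$
\|\partial_t^i\eta_h(t_*)\|_{H^k(\Gamma_0)}=O(h^{11/2-i-k}).
$$
It follows that $\|f\|_{H^k}\le C_Lh^{2-k}$ and $\|f_{tt}-\partial_\nu\phi_h\|_{L^2}\le CL^{-1/2}$. By (20), $|\int_\Sigma r_h\partial_\nu\phi_h|\le C_Lh^{1/2}+CL^{-1/2}$. Let $h\to0$ and then $L\to\infty$.

*Point (ii).* Consider smooth functions $f$ on $[-\delta,T]\times\Gamma_0$ that vanish near $t=-\delta$. Let $\mathcal Df$ solve $\Box\mathcal Df=0$ with zero data at $-\delta$, value $\gamma_1(f+\gamma_2\int_{-\delta}^tf)$ on $\Gamma_0$, and value $0$ on $\Gamma_1$. Put
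$$
\mathcal Lf=\gamma_2f_t+\omega^2f+\partial_\nu\mathcal Df .
$$
The operator $\mathcal L$ preserves this class and commutes with $\partial_t$. By (12), $\|\mathcal Lf\|_{H^k}\le C\|f\|_{H^{k+1}}$. Define
$$
\xi^a=-(\partial_t^4-\mathcal L\partial_t^2+\mathcal L^2)\eta_h,\qquad U^a=\phi_h+\mathcal D\xi^a,\qquad\zeta^a=(U^a,U^a_t,\xi^a,\xi^a_t+\gamma_2\xi^a).
$$
Then $\zeta^a$ is smooth in time with values in $D(A)$. Since $(\partial_t^2+\mathcal L)\xi^a=-\partial_\nu\phi_h-\mathcal L^3\eta_h$,
$$
\partial_t\zeta^a=A\zeta^a-(0,0,0,\mathcal L^3\eta_h).
$$
Set $z_h=h^2\partial_t^2\zeta^a(0)$. By (13), $\partial_t^2\mathcal L^3\eta_h=O(h)$ in $L^2$. Duhamel's formula, followed by (13) again, gives
$$
h^{-2}\Psi z_h=\xi^a_{tt}+O(h)=-\partial_\nu\phi_h+O(h)\quad\text{in }L^2(\Sigma).
$$
Finally, $\|\xi^a\|_{H^k}=O(h^{2-k})$. So $h^2\partial_t^2\mathcal D\xi^a$ has energy norm $O(h)$, and the oscillator components of $z_h$ are $O(h^{1/2})$. Thus $z_h=h^2\partial_t^2\phi_h+o(1)\overset b\to Q_{ss}$. ∎

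### 6.3 Proof of Proposition 10

Let first $N=1$. A Dirichlet wave satisfies $u_x(t,0)=f_u(t)$ for all $t$. The left side of (15) is therefore the integral of $f_{u_h}f_{\phi_h}$ over $\mathbb R/2\mathbb Z$, where each point is weighted by its number of representatives in $(0,T)$. This weight equals $m_+(\sigma)\geq1$ just to the right of $\sigma\in\{0,1\}$, and $m_-(\sigma)\geq 1$ just to the left. Since $\phi_h\overset b\to Q$, (15) follows from (8).

Now let $N\ge2$. The points $\sigma$ satisfying (B) form an open set $\mathcal O$ of full measure, on which $m_\pm$ are continuous. It is enough to prove (15) for $Q$ supported in $\mathcal O\times\mathbb R$. Indeed, the case $u_h=\phi_h[Q]$, with (O) and (12), then gives $c\le M\le C$. The general case follows by density and (12).

Fix such a $Q$. For some $\varepsilon>0$, the rays issued from its support are transversal up to time $T+\varepsilon$ and avoid $\Gamma_0$ for $|t-T|\le\varepsilon$. By (13), $\partial_\nu\phi_h$ tends weakly to zero. After extracting a subsequence and subtracting a fixed wave, we may assume that $u_h$ tends weakly to zero in $H$.

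*Step 1: the impact at time $0$.* For $K\in C_c^\infty(\Gamma_0\times(0,\infty))$, the function $v_h^+[K]$ vanishes for $t\ge Ch$. Its data at $t=0$ converge to $2K_s$ in the sense $\overset b\to$. Green's formula for $u_h$ and $v_h^+[K]$, together with (7), gives
$$
-\iint h^{1/2}\partial_\nu u_h(hs,\sigma)K_s\,ds\,d\sigma\to\iint PK_s\,ds\,d\sigma .
$$
The functions $K_s$ are dense in $L^2(\Gamma_0\times(0,\infty))$. So $-h^{1/2}\partial_\nu u_h(hs,\sigma)$ tends weakly to $P$ there. By (14), $\partial_\nu\phi_h=-h^{-1/2}Q(\sigma,t/h)+O(h)$ in $L^2((0,\delta)\times\Gamma_0)$. The times $0<t<\delta$ thus contribute $\int_{\Gamma_0}\int_0^\infty PQ$ to the limit in (15).

*Step 2: transport of the energy.* We use microlocal defect measures [8] and their propagation at transversal reflections [5, 12], in the following form. Let $w_h$ be a bounded, weakly null sequence of Dirichlet waves. Along a subsequence there is a measure $\mu[w]\ge0$ on $\mathbb R\times\Omega\times S^{N-1}$ such that
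$$
\iint\varphi\,\nabla_{t,x}w_h\otimes\nabla_{t,x}w_h\to\int\varphi\,(1,-v)\otimes(1,-v)\,d\mu[w](t,x,v),\qquad\varphi\in C_c(\mathbb R\times\Omega).
$$
This measure is quadratic in the sequence. It is invariant under the billiard flow along orbit segments that have interior endpoints and finitely many boundary contacts, all transversal.

For $k\in L^1(\Gamma)$ carried by the projection of $\operatorname{supp}Q$, let $\mu_k$ be the image of $k(\sigma)\,dt\,d\sigma$ under the injective map
$$
(t,\sigma)\mapsto(t,x_\sigma(t),\dot x_\sigma(t)),\qquad0<t<T+\varepsilon .
$$
Put $k_0=\frac14\int Q^2ds$. By (14), $\mu[\phi]=\mu_{k_0}$ for $0<t<\delta$. Invariance gives $\mu[\phi]\ge\mu_{k_0}$ up to time $T+\varepsilon$. The mass of $\mu_{k_0}$ per unit time is the limit of the conserved energy $\frac12\|\phi_h\|^2$. Hence equality holds, and the time-integrated energy of $\phi_h$ does not concentrate on $\Gamma$.

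By the Cauchy–Schwarz inequality, the polarized measure $\mu[u,\phi]$ is absolutely continuous with respect to $\mu[\phi]$. It is also invariant, so it equals $\mu_k$ for some $k$.

To identify $k$, let $\beta\in C^\infty(\Gamma)$. By (14), $\nabla_{t,x}\phi_h[\beta Q]=\beta(\sigma)\nabla_{t,x}\phi_h[Q]+o(1)$ in $L^2$ for $0<t<\delta$. Averaging the conserved product $\langle u_h,\phi_h[\beta Q]\rangle$ over these times shows that it tends to $2\int\beta k$. By (7) it also tends to $\frac12\iint\beta PQ$. Thus
$$
k=\tfrac14\int_{\mathbb R}PQ\,ds .
$$

*Step 3: the later impacts.* Let $B$ be a smooth vector field equal to $\nu$ on $\Gamma_0$ and to $0$ on $\Gamma_1$. For $\chi\in C_c^\infty(0,T+\varepsilon)$, Rellich's identity for a Dirichlet wave $w$ reads
$$
\frac12\int\chi\int_{\Gamma_0}|\partial_\nu w|^2=\iint\Big(-\chi'w_t\,B\cdot\nabla w+\chi\,DB\,\nabla w\cdot\nabla w+\frac\chi2\operatorname{div}B\,(w_t^2-|\nabla w|^2)\Big).
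$$
We polarize it and pass to the limit, which is allowed because $\phi_h$ does not concentrate on $\Gamma$. This gives
$$
\int\chi\int_{\Gamma_0}\partial_\nu u_h\,\partial_\nu\phi_h\to2\int(\chi'B\cdot v+\chi\,DB\,v\cdot v)\,d\mu_k .
$$
Between reflections, the last integrand is the time derivative of $\chi(t)B(x_\sigma(t))\cdot\dot x_\sigma(t)$. This function drops by $2\chi(t_j)\cos\vartheta_j$ at each impact on $\Gamma_0$, and it is continuous at impacts on $\Gamma_1$. The limit therefore equals
$$
\int_\Gamma\Big(\sum_{t_j>0}\chi(t_j)\cos\vartheta_j\Big)\Big(\int_{\mathbb R}PQ\,ds\Big)d\sigma .
$$

Taking $u_h=\phi_h$ and $\chi$ supported in $|t-T|<\varepsilon$ shows that $\partial_\nu\phi_h\to0$ locally in $L^2$ on $\Gamma_0$ for these times. By (14), the same holds for $0<t<\delta$. We may thus take $\chi=1$ on $[\delta,T]$ to compute the contribution of the times $\delta<t<T$, which is $\iint m_-PQ$. Under (B), $m_+=m_-+\mathbf 1_{\Gamma_0}$. Adding the contribution of Step 1 gives (15). ∎
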